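\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\FFF}{\mathcal{F}}
\newcommand{\RRR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{The best possible discovery matrix\\
  for uncorrelated test martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Suppose $K$ hypotheses are tested by gambling, one at each step and in an adaptive order.
  Consider procedures that see only the gamblers' capitals
  and are valid at stopping times whatever the test martingales are.
  For each vector of capitals and each bound on the number of false discoveries,
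  we find the largest evidence that such a procedure can guarantee.
  It is the reciprocal of Gaffke's statistic evaluated at a truncated vector of capitals.
  The proof rests on a sharp version of Ville's inequality for order statistics.
  The procedure attaining this optimum depends on the vector and on the claim being made,
  and we also find the exact price of using one procedure for all data.
  For claims of fewer than $m$ false discoveries it is the factor $m+1+m(H_K-H_m)$,
  where $H_i$ are the harmonic numbers,
  and it is attained by an explicit mixture of elementary symmetric polynomials.
  Allowing one false discovery always at least squares the optimal family-wise evidence.
  For infinitely many hypotheses, an integral test determines
  how the price must grow with the total capital lost.
\end{abstract}

\section{Introduction}

In game-theoretic probability \cite{Shafer/Vovk:2019} evidence is measured in money.
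A player, Sceptic, bets one unit of capital against a hypothesis and never goes into debt,
so that under the hypothesis his capital is a nonnegative martingale.
For one Sceptic the worth of this evidence has been known exactly since Ville \cite{Ville:1939}:
the capital reaches $a>1$ with probability at most $1/a$, and this bound is attained.

Vovk \cite{Vovk:2024} extended this picture to $K$ hypotheses and $K$ Sceptics,
only one of whom bets at each step.
He showed that the symmetric functions turning their martingales into a martingale
are mixtures of normalized elementary symmetric polynomials (NESPs).
He then used these functions to compute discovery matrices,
whose entries measure the evidence for lower bounds on the number of true discoveries.
In his simulation the family-wise evidence was about $60$,
and it rose to about $10^8$ when one false discovery was allowed.
These results do not say how much evidence is really there.
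A valid procedure need not produce a martingale, need not be symmetric, and may use the whole past.
Could such a procedure have done much better than $60$?
And which merging function should one choose before seeing the data?

This paper answers both questions exactly,
for procedures that know the history of the capitals
but nothing about the statistical models behind them.
Theorem~\ref{thm:ville} is a sharp Ville inequality for $K$ Sceptics.
Theorem~\ref{thm:matrix} turns it into a closed formula
for the largest value that can be guaranteed for any given entry of the discovery matrix.
No single procedure attains these values for all data.
Theorem~\ref{thm:minimax} gives the smallest factor that has to be lost
along each diagonal of the matrix, together with a procedure losing no more.
For family-wise claims this factor is $1+H_K$, where $H_K:=1+\frac12+\dots+\frac1K$,
whereas the arithmetic mean can lose a factor of $K$.
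The same tools address two questions from the concluding list in \cite{Vovk:2024},
on the false discovery rate (Proposition~\ref{prop:fdr})
and on an unlimited number of hypotheses (Theorem~\ref{thm:open}).

The function that appears in our answers was introduced by Gaffke \cite{Gaffke:2005}
for another purpose.
He conjectured that it turns independent e-values into a p-value,
which was proved by Vlassis and Thomas \cite{Vlassis/Thomas:2026}.
Under independence, Bissias and Learned-Miller \cite{Bissias/Learned-Miller:2026}
show that the resulting confidence bound is the best one among those ordering the samples in the same way,
while Ming et al.\ \cite{Ming/etal:2026} show that the p-value is inadmissible.
The latter paper also proves that its reciprocal dominates every NESP.
Our setting allows adaptive bets and optional stopping.
Here Gaffke's statistic is no longer a p-value,
but it is the exact pointwise limit for all procedures.

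Discovery matrices are due to Vovk and Wang \cite{Vovk/Wang:2023,Vovk/Wang:CJS}
and are an e-value form of closed testing \cite{Goeman/Solari:2011}.
Dubey and Huo \cite{Dubey/Huo:2026} optimize closed testing with mixtures of NESPs
for independent streams with known null and alternative densities,
and de Heide \cite{deHeide:2026} characterizes the admissible pointwise mergers
of arbitrarily dependent e-processes.
We are not aware of an earlier exact bound covering all procedures for uncorrelated martingales.
The ideas that our proofs borrow are credited where they are used.

\section{Ville's inequality for several Sceptics}
\label{sec:ville}

Consider a probability space with a filtration $(\FFF_n)_{n\ge0}$.
A \emph{capital process} is an adapted sequence
$S_n=(S^{(1)}_n,\dots,S^{(K)}_n)\in[0,\infty)^K$ with $S_0=\one:=(1,\dots,1)$,
together with $\FFF_{n-1}$-measurable indices $k_n$
such that $S^{(k)}_n=S^{(k)}_{n-1}$ for $k\ne k_n$.
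If all its components are (super)martingales,
they are called \emph{uncorrelated test (super)martingales}, following \cite{Vovk:2024}.
No independence is assumed: each bet may depend on the whole past of all Sceptics.

We write $s\succeq x$ if some permutation of $s$ is at least $x$ in every coordinate.
\emph{Gaffke's statistic} is
\begin{equation}\label{eq:G}
  G(x):=\P\left(\sum_{k=1}^K(x_k-1)E_k\le E_0\right),
  \qquad x\in[0,\infty)^K,
\end{equation}
where $E_0,\dots,E_K$ are independent standard exponential random variables.
It is positive, continuous, symmetric, and decreasing,
and it does not change when an entry equal to $1$ is added or removed.
(The words ``increasing'' and ``decreasing'' are used in the wide sense.)

\begin{theorem}\label{thm:ville}
  Let $x\in[0,\infty)^K$.
  Any $K$ uncorrelated test supermartingales satisfy
  \begin{equation}\label{eq:ville}
    \P(\exists n: S_n\succeq x)\le G(x),
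  \end{equation}
  and equality holds for some uncorrelated test martingales.
  Moreover, there is a continuous symmetric function $W_x:[0,\infty)^K\to[0,1]$,
  increasing and concave in each argument separately,
  such that $W_x(x)=1$ and $W_x(\one)=G(x)$.
\end{theorem}

All proofs are given in Appendix~\ref{app:proofs}.
For $K=1$, \eqref{eq:ville} is Ville's inequality.
If all $x_k\ge1$, then $G(x)=1/(x_1\cdots x_K)$.
If $j$ entries are equal to $a>1$ and the rest are $0$,
then $G(x)$ is the probability of at least $j$ successes in $K$ trials with success probability $1/a$.

The function $W_x$ has a simple description.
Put a trap at each of the points $x_1,\dots,x_K$.
Release Brownian particles from $s_1,\dots,s_K$, one after another.
Each particle stops at the first vacant trap that it meets,
and it dies if it reaches $0$ without being trapped.
Then $W_x(s)$ is the probability that no particle dies.
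This is internal diffusion-limited aggregation,
whose outcome does not depend on the order of release,
as discovered by Diaconis and Fulton \cite{Diaconis/Fulton:1991}.
So any particle may be regarded as the last one.
The last particle faces a single vacant trap $z$ and survives with probability $\min(1,s/z)$,
which is concave in its starting point $s$.

The bound \eqref{eq:ville} also has a purely game-theoretic reading.
Let $c_n$ be the right derivative of $W_x$ at $S_{n-1}$ in the coordinate $k_n$.
By concavity,
$W_x(S_n)\le W_x(S_{n-1})+c_n(S^{(k_n)}_n-S^{(k_n)}_{n-1})$ on every path.
A player who starts from $G(x)$ and at step $n$ copies the bet of Sceptic $k_n$, scaled by $c_n$,
therefore stays solvent and has at least $1$ whenever $S_n\succeq x$.

Let us call $F:[0,\infty)^K\to[0,\infty)$ a \emph{concave merging function}
if it is continuous, symmetric, increasing, concave in each argument separately,
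and satisfies $F(\one)=1$.
Examples are $W_x/G(x)$ and the convex mixtures of the NESPs
\[
  U_i(s):=\binom{K}{i}^{-1}\sum_{|B|=i}\;\prod_{k\in B}s_k,
  \qquad i=0,\dots,K,
\]
where $B$ ranges over subsets of $\{1,\dots,K\}$ and $U_0=1$.

The first example can beat all the others.
For $x=(2,0)$ it takes value $4/3$ at $x$, where every NESP is at most $1$.
Since this function also merges sequential e-values,
it is a counterexample to Proposition~4 in the March 2024 version of \cite{Vovk:2024}.
(The dominating function used in the proof there need not be symmetric.
The classification of martingale merging functions is not affected.)

\section{The best possible discovery matrix}
\label{sec:matrix}

From now on only some of the components of a capital process need be martingales.
Their indices are \emph{null}, and $N$ is the set of null indices.
A \emph{claim} of \emph{order} $m$ is a pair $(R,m)$
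with $R\subseteq\{1,\dots,K\}$ and $1\le m\le|R|$.
It asserts that $|R\cap N|<m$,
i.e., that rejecting the hypotheses in $R$ makes fewer than $m$ false discoveries.

A \emph{procedure} is a measurable function
assigning a number $D(h;R,m)\in[0,\infty]$ to each claim
and each finite history $h=(k_1,s_1,\dots,k_n,s_n)$ of a capital process.
It is \emph{valid} if, for every capital process on any probability space
and every bounded stopping time $\tau$,
\begin{equation}\label{eq:valid}
  \E\max_{(R,m):\,|R\cap N|\ge m}D(h_\tau;R,m)\le1,
\end{equation}
where $h_\tau$ is the history up to time $\tau$ and $\max\emptyset:=0$.
For a permutation $\pi$, define $\pi x$ by $(\pi x)_{\pi(k)}:=x_k$.
A procedure is \emph{symmetric} if it depends on the history only through the current vector $x$
and $D(\pi x;\pi R,m)=D(x;R,m)$.
The regularized discovery matrices of \cite{Vovk:2024} come from valid symmetric procedures:
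for $j<r$, the entry $D_{r,j}$ is $D(x;R,r-j)$, where $R$ indexes the $r$ largest capitals.
Order $1$ is the diagonal of the matrix (family-wise claims),
and order $2$ is the subdiagonal.

A procedure that is not symmetric can be lucky with the labels or the path.
The evidence that it \emph{guarantees} at $x$ is
\[
  \underline D(x;R,m)
  :=
  \inf\{D(h;\pi R,m)\mid\text{$\pi$ is a permutation and $h$ ends at $\pi x$}\}.
\]
For symmetric procedures, $\underline D=D$.

Let $x[R,m]$ be the vector obtained from $x$
by keeping the $m$ smallest of the entries $x_k$, $k\in R$,
and replacing every other entry $x_k$, inside or outside $R$, by $\min(x_k,1)$.
Ties are broken by index, which affects only the order of the entries.
Each concave merging function $F$ gives a valid symmetric procedure
(Lemma~\ref{lem:closure} below),
\[
  D_F(x;R,m):=F(x[R,m]).
\]

\begin{theorem}\label{thm:matrix}
  For every $x\in[0,\infty)^K$ and every claim $(R,m)$,
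  the maximum of $\underline D(x;R,m)$ over all valid procedures $D$ is
  \[
    D^*(x;R,m):=\frac{1}{G(x[R,m])}.
  \]
  It is attained by the symmetric procedure $D_F$ with $F=W_y/G(y)$, where $y=x[R,m]$.
\end{theorem}

The maximizing procedure is tuned to $x$ and to the claim.
Thus $D^*$ is a benchmark and is not itself a valid procedure;
we return to this in Sect.~\ref{sec:minimax}.
All procedures constructed in this paper remain valid
when the null components are only supermartingales.

\section{Family-wise validity and its relaxations}
\label{sec:familywise}

The role usually played by the number of hypotheses is played in $D^*$ by the \emph{total loss}
\[
  T(x):=\sum_k(1-x_k)^+.
\]

\begin{proposition}\label{prop:square}
  \textup{(a)} If $m+m'\le|R|$, then
  \[
    D^*(x;R,m+m')\ge D^*(x;R,m)\,D^*(x;R,m').
  \]
  \textup{(b)} If $a:=\min_{k\in R}x_k>1$, then
  \[
    \frac{a-1}{1+T(x)}\le D^*(x;R,1)\le1+\frac{a-1}{1+T(x)}.
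  \]
\end{proposition}

By (a), the optimal subdiagonal is at least the square of the optimal diagonal, for all data.
By (b), the optimal diagonal is determined, to within $1$,
by the weakest discovery and the total loss.
So the jump in efficiency observed in \cite{Vovk:2024} is a feature of the problem
and not of the merging functions used there.

We can make this concrete.
In that simulation $K=200$, and the arithmetic mean gives the diagonal entries
$60.1$ in row $100$ and $7.80\times10^{-7}$ in row $101$.
The entry in row $r$ is a mean of at most $201-r$ capitals, including the $r$th largest.
Hence the $100$th largest capital is below $6080$,
the $100$ smallest capitals are below $10^{-4}$, and $T>99.99$.
By (b), no valid procedure can guarantee family-wise evidence of $62$
for the top $100$ hypotheses on those data.

The matrix $D^*$ also determines, up to a constant factor,
the best false discovery rate (FDR) that can be certified for a given rejection set.
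An \emph{FDR procedure of level $\alpha$} measurably assigns to each vector $s$
a family $\RRR(s)$ of non-empty sets so that $\RRR(\pi s)=\pi\RRR(s)$ and
$\E\max_{R\in\RRR(S_\tau)}|R\cap N|/|R|\le\alpha$
for all capital processes and bounded stopping times.
Let $\alpha^*(x,R)$ be the infimum of the levels of such procedures with $R\in\RRR(x)$.

\begin{proposition}\label{prop:fdr}
  For all $x$ and non-empty $R$,
  \[
    \frac{Q}{6}\le\alpha^*(x,R)\le Q,
    \quad\text{where}\quad
    Q:=\frac{1}{|R|}\sum_{m=1}^{|R|}\frac{1}{D^*(x;R,m)}.
  \]
  If $a:=\min_{k\in R}x_k>1$, then $Q\le(1+T(x))/(|R|(a-1))$.
\end{proposition}

The corresponding level for the e-BH procedure \cite{Wang/Ramdas:2022} is $K/(|R|a)$.
As before, the upper bound in Proposition~\ref{prop:fdr} comes from a procedure tuned to $(x,R)$.

\section{Choosing a merging function}
\label{sec:minimax}

In practice the procedure has to be chosen before seeing the data.
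Its \emph{regret} at order $m$ is the smallest $C\le\infty$ such that
$D(h;R,m)\ge D^*(x;R,m)/C$
for all $x$, all histories $h$ ending at $x$, and all $R$ with $|R|\ge m$.
With the convention $\min(1,m/0):=1$, set
\[
  \rho_{K,m}:=\sum_{i=0}^K\min\left(1,\frac mi\right)=m+1+m(H_K-H_m)
\]
and define the \emph{harmonic merging function}
\[
  F_m:=\frac{1}{\rho_{K,m}}\sum_{i=0}^K\min\left(1,\frac mi\right)U_i.
\]

\begin{theorem}\label{thm:minimax}
  Let $1\le m\le K$.
  The smallest regret at order $m$ of a valid procedure is $\rho_{K,m}$.
  It is attained by $D_F$ with $F=F_m$,
  and by no $D_F$ with $F$ another convex mixture of $U_0,\dots,U_K$.
\end{theorem}

So NESPs are not optimal pointwise,
but in the minimax sense nothing is gained by going beyond them,
even to asymmetric procedures with memory.
The upper bound is the following inequality.

\begin{proposition}\label{prop:inequality}
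  If at most $m$ entries of $x\in[0,\infty)^K$ exceed $1$, then
  \[
    \frac{1}{G(x)}\le\sum_{i=0}^K\min\left(1,\frac mi\right)U_i(x).
  \]
\end{proposition}

This complements the inequality $\max_iU_i\le1/G$ of \cite[Theorem~2.3]{Ming/etal:2026},
which also follows from Theorem~\ref{thm:matrix} with $m=K$.
The function $F_K$ is Cover's universal portfolio for two assets \cite{Cover:1991}.
Its classical regret bound $K+1$ is against constant betting fractions;
we see that the same bound holds against all valid procedures, and is then exact.

For the diagonal and $K=200$ the minimax regret is $1+H_{200}<6.9$.
The arithmetic mean has regret at least $200$,
as the vectors $(a,1,\dots,1)$ with $a\to\infty$ show
(although it is nearly optimal on the data discussed in Sect.~\ref{sec:familywise}).
The single function $F_1$ has regret at most $m(1+H_K)$ at every order $m$,
because $\min(1,m/i)\le m\min(1,1/i)$.

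There is a version for a fixed significance level $\alpha\in(0,1)$.
Suppose we assert a claim of order $m$ whenever $D^*(S_n;R,m)\ge1/\alpha$.
Let $e_{K,m}(\alpha)$ be the supremum, over capital processes,
of the probability of ever asserting a false claim.

\begin{theorem}\label{thm:level}
  For $1\le m\le K$,
  \[
    e_{K,m}(\alpha)\le(\rho_{K,m}-1)\frac{\alpha}{1-\alpha}
    \quad\text{and}\quad
    \lim_{\alpha\to0}\frac{e_{K,m}(\alpha)}{\alpha}=\rho_{K,m}-1.
  \]
\end{theorem}

For $m=K$ this says that adaptive betting and optional stopping inflate the level of Gaffke's test
by a factor tending to exactly $K$ as $\alpha\to0$.
For $m=1$ the factor is $H_K$.
Together with Proposition~\ref{prop:square}(b), it gives a simple rule:
rejecting hypothesis $k$ for good as soon as
\[
  S^{(k)}_n\ge1+\bigl(1+T(S_n)\bigr)\left(1+\frac{H_K}{\alpha}\right)
\]
keeps the family-wise error rate at most $\alpha$.

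\section{The open setting}
\label{sec:open}

Now let $k$ range over all positive integers.
At each time only finitely many capitals differ from $1$, and we consider finite sets $R$.
Validity is defined by \eqref{eq:valid} with $\sup$ in place of $\max$.
The formulas for $T$ and $D^*$ still make sense, since they ignore entries equal to $1$.

It is suggested in \cite{Vovk:2024} that the hypotheses can no longer be treated symmetrically,
and de Heide \cite{deHeide:2026} proves a result of this kind under arbitrary dependence.
For uncorrelated martingales, however, we can use the familiar constant-fraction products
\[
  M_\lambda(x):=\prod_k(1-\lambda+\lambda x_k),\qquad\lambda\in[0,1].
\]
Since $\rho_{K,m}\to\infty$ as $K\to\infty$, no procedure has finite regret.
The next theorem says how fast the regret must grow with the total loss.

\begin{theorem}\label{thm:open}
  Let $\psi:[1,\infty)\to(0,\infty)$ be increasing, and set
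  \[
    c:=\frac{\ln4}{\psi(1)}+\int_1^\infty\frac{\dd t}{t\psi(t)}.
  \]
  If $c<\infty$, the function
  \begin{equation}\label{eq:open}
    F(x):=\frac12+\frac1{2c}\int_0^1
    \frac{M_\lambda(x)\dd\lambda}{\lambda\,\psi(\max(1,1/(4\lambda)))}
  \end{equation}
  gives a valid symmetric procedure such that, for all $x$, $R$, and $m$,
  \[
    D_F(x;R,m)\ge\frac{D^*(x;R,m)}{8cm\,\psi(1+T(x))}.
  \]
  If $c=\infty$, then for no $m$ and no $C<\infty$ is there a valid procedure satisfying
  $\underline D(x;R,m)\ge D^*(x;R,m)/(C\psi(1+T(x)))$ for all $x$ and $R$.
\end{theorem}

For example, $\psi(t)=(1+\ln t)^2$ gives one procedure
that is within the factor $20m(1+\ln(1+T))^2$ of the optimum for all claims and all data.
The power $2$ cannot be replaced by $1$.

\section{Conclusion}

We have found the limits of multiple testing with uncorrelated test martingales
both pointwise and in the minimax sense.
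Several questions remain.
\begin{itemize}
\item
  Theorem~\ref{thm:minimax} treats one order at a time.
  Which vectors of regrets for the orders $1,\dots,K$ can a single procedure attain?
\item
  Proposition~\ref{prop:fdr} is pointwise and loses a constant factor.
  What is the exact analogue of Theorem~\ref{thm:minimax} for the FDR?
\item
  The region in Theorem~\ref{thm:ville} is generated by one vector.
  Are there exact formulas for unions of such regions?
\item
  It would be interesting to compare harmonic merging functions with $D^*$ on real data,
  especially where many hypotheses have been tested only lightly.
\end{itemize}

\appendix

\section{Proofs}
\label{app:proofs}

We start from two simple lemmas.
The first is the standard link between separate concavity
and martingales that move one at a time (cf.\ \cite{Aumann/Hart:1986}).

\begin{lemma}\label{lem:jensen}
  Let $F\ge0$ be continuous, increasing, and concave in each argument separately.
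  If the components of $S$ are uncorrelated test supermartingales,
  then $F(S_n)$ is a supermartingale.
\end{lemma}

\begin{proof}
  On the event $\{k_n=k\}\in\FFF_{n-1}$ all coordinates of $S_n$ except the $k$th
  agree with those of $S_{n-1}$.
  Jensen's inequality in the $k$th argument, followed by monotonicity, gives
  $\E(F(S_n)\mid\FFF_{n-1})\le F(S_{n-1})$ on this event.
\end{proof}

For a set $I$ of indices, let $x[I]$ be $x$ with all entries outside $I$ replaced by $1$.

\begin{lemma}\label{lem:closure}
  If $|I\cap R|\ge m$, then $x[I]\succeq x[R,m]$,
  and $x[I]=x[R,m]$ for some such $I$.
  For every concave merging function $F$, the procedure $D_F$ is valid.
\end{lemma}

\begin{proof}
  Let $R_i\subseteq R$ index the $i$ smallest of the entries $x_k$, $k\in R$,
  and put $I':=(I\setminus R)\cup R_{|I\cap R|}$.
  Then $x[I]\succeq x[I']$.
  Since $R_m\subseteq I'$, we also have $x[I']\ge x[R,m]$ coordinatewise.
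  Equality $x[I]=x[R,m]$ holds for $I=R_m\cup\{k\mid x_k<1\}$.

  It follows that $D_F(S_n;R,m)\le F(S_n[N])$ for every false claim $(R,m)$.
  The components of $S_n[N]$ are uncorrelated test martingales,
  so \eqref{eq:valid} follows from Lemma~\ref{lem:jensen} and optional stopping.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ville}}
\label{subsec:ville}

We replace the Brownian particles by linear operators.
Below $X$ is a finite multiset of nonnegative numbers (the vacant traps),
and $X-z$ is $X$ with one copy of $z$ removed.
For a function $f$ on multisets and a non-empty $X$,
define $s\mapsto(A_sf)(X)$ to be the continuous function on $[0,\infty)$ that
\begin{itemize}
\item
  takes value $f(X-z)$ at each $z\in X$, and value $0$ at $0$ if $0\notin X$;
\item
  is affine between consecutive points of $X\cup\{0\}$ and constant on $[\max X,\infty)$.
\end{itemize}
Thus $(A_sf)(X)$ is a linear combination of the values $f(X-z)$
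whose coefficients are nonnegative, are continuous in $s$, and sum to at most $1$.
The next lemma is the commutativity property of \cite{Diaconis/Fulton:1991} in our case.

\begin{lemma}\label{lem:commute}
  If $|X|\ge2$, then $(A_sA_tf)(X)=(A_tA_sf)(X)$ for all $s,t\ge0$.
\end{lemma}

\begin{proof}
  Put $g(s,t):=(A_sA_tf)(X)$ and $Z:=X\cup\{0\}$.
  Let $\mathcal L$ be the linear space of continuous functions on $[0,\infty)$
  that are affine between consecutive points of $Z$ and constant beyond $\max Z$.
  By definition, $g(\cdot,t)\in\mathcal L$.
  Also $g(s,\cdot)\in\mathcal L$,
  being a linear combination of the functions $t\mapsto(A_tf)(X-z)$.
  So $g$ is the tensor-product interpolant of its values on $Z\times Z$,
  and it suffices to check that $g(z,z')=g(z',z)$ for distinct $z,z'\in Z$.
  If both are in $X$, both sides equal $f(X-z-z')$.
  Otherwise one of them is $0\notin X$, and both sides are $0$.
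\end{proof}

Let $X$ be the multiset of the entries of $x$, and define
\[
  W_x(s):=(A_{s_1}\cdots A_{s_K}1)(X),
\]
where $1$ is the constant function.
This function is continuous, takes values in $[0,1]$,
and is symmetric by Lemma~\ref{lem:commute}.
As a function of $s_K$ it is a nonnegative combination of the functions
$(A_{s_K}1)(\{z\})=\min(1,s_K/z)$, understood as $1$ for $z=0$.
So it is increasing and concave in $s_K$, and by symmetry in every argument.
Clearly $W_x(x)=1$.

To prove $W_x(\one)=G(x)$, regard $G$ as a function on multisets, with $G(\emptyset)=1$.
It suffices to show that
\begin{equation}\label{eq:recursion}
  G(X)=(A_1G)(X)
\end{equation}
for every non-empty $X$.
This is a form of the recursion for B-splines \cite{deBoor:1972},
whose interpretation by urn models is also known \cite{Goldman:1988};
here is a direct check.
\begin{itemize}
\item[(i)]
  If $1\in X$, both sides equal $G(X-1)$.
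\item[(ii)]
  If $\max X<1$, both sides equal $1$.
\item[(iii)]
  Otherwise, let $a$ be the smallest element of $X$ above $1$,
  let $b$ be the largest element of $X\cup\{0\}$ below $1$,
  and put $p:=(1-b)/(a-b)$.
  For independent standard exponential $E$ and $E'$,
  the law of $(a-1)E-(1-b)E'$ is the mixture
  of the law of $-(1-b)E'$, with weight $p$, and the law of $(a-1)E$, with weight $1-p$.
  If $b\in X$, we apply this to the terms of $a$ and $b$ in \eqref{eq:G}
  and get $G(X)=pG(X-a)+(1-p)G(X-b)$.
  If $b=0\notin X$, all elements of $X$ exceed $1$;
  we apply it to the term of $a$ and to $-E_0$ and get $G(X)=pG(X-a)$.
  In both cases this is \eqref{eq:recursion}.
\end{itemize}

By Lemma~\ref{lem:jensen}, $W_x(S_n)$ is a nonnegative supermartingale starting from $G(x)$.
It equals $1$ whenever $S_n\succeq x$, so Ville's inequality gives \eqref{eq:ville}.

For equality, let Sceptic $n$ bet at step $n=1,\dots,K$,
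with $X$ now denoting the traps that are still vacant.
In case (i) he stays at $1$ and fills a trap at $1$.
In case (ii) he stays at $1$, and the trap $\max X$ is counted as filled.
In case (iii) he moves to $a$ with probability $p$ and to $b$ otherwise,
which is a fair bet, and fills the trap there.
If he moves to $b=0\notin X$, the attempt fails and all betting stops.
The attempt succeeds with probability $(A_1^K1)(X)=G(x)$, and then $S_K\succeq x$.
This proves the theorem.

We will also need a variant.
Let $\epsilon\in(0,1)$.
In case (ii), with $b:=\max X$, let Sceptic move to $b$ with probability $1-\epsilon$
and to $b+(1-b)/\epsilon$ otherwise, the latter counting as failure.
This bet is also fair, and now
\begin{equation}\label{eq:exact}
  \P(\text{$S_K$ is a permutation of $x$})\ge(1-\epsilon)^KG(x).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:matrix}}
\label{subsec:matrix}

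Let $y:=x[R,m]$.
For $F=W_y/G(y)$ the procedure $D_F$ is valid by Lemma~\ref{lem:closure},
and $D_F(x;R,m)=F(y)=1/G(y)$.

Conversely, let $D$ be valid, and choose $I$ with $|I\cap R|\ge m$ and $x[I]=y$.
Let the Sceptics in $I$ play as in \eqref{eq:exact} with the target $(x_k)_{k\in I}$,
at which Gaffke's statistic equals $G(y)$.
Then move each capital with $k\notin I$ deterministically from $1$ to $x_k$.
We have $I\subseteq N$.
With probability at least $(1-\epsilon)^KG(y)$,
$S_K=\pi x$ for a permutation $\pi$ that moves only elements of $I$.
In this case $|\pi R\cap I|=|R\cap I|\ge m$, so the claim $(\pi R,m)$ is false.
By \eqref{eq:valid} with $\tau=K$,
\[
  (1-\epsilon)^KG(y)\,\underline D(x;R,m)\le1.
\]
It remains to let $\epsilon\to0$.

\subsection{Proofs of Propositions~\ref{prop:square} and~\ref{prop:fdr}}

Let $r:=|R|$, let $a_1\le\dots\le a_r$ be the entries $x_k$, $k\in R$,
and put $G_m:=G(x[R,m])$ and $T:=T(x)$.
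By \eqref{eq:G}, $G_m=\P(Y_m\le L)$, where
\[
  Y_m:=\sum_{i=1}^m(a_i-1)^+E_i,
  \qquad
  L:=E_0+\sum_k(1-x_k)^+E'_k,
\]
and all $E_i$ and $E'_k$ are independent standard exponentials.
Note that $\E L=1+T$.

\begin{proof}[Proof of Proposition~\ref{prop:square}]
  Think of $L$ as the total duration of a sequence of exponential phases.
  Given $L\ge u$, the remaining time is, by memorylessness,
  the duration of a final segment of this sequence.
  So $\sigma(u):=\P(L\ge u)$ satisfies $\sigma(u+v)\le\sigma(u)\sigma(v)$ for $u,v\ge0$.
  The variable $Y':=Y_{m+m'}-Y_m$ is independent of $Y_m$
  and stochastically at least as large as $Y_{m'}$.
  Hence
  \[
    G_{m+m'}=\E\,\sigma(Y_m+Y')\le\E\,\sigma(Y_m)\;\E\,\sigma(Y')\le G_mG_{m'},
  \]
  which is (a).
  For (b), put $z:=(1+T)/(a-1)$.
  We have $G_1=1-\E e^{-L/(a-1)}\le z$.
  Also $\E e^{-L/(a-1)}=\prod_j(1+z_j)^{-1}$ for nonnegative numbers $z_j$ with sum $z$.
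  This product is at most $1/(1+z)$, so $1/G_1\le1+1/z$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fdr}]
  For the upper bound take $\RRR(s):=\{\pi R\mid\pi x=s\}$.
  If a set in $\RRR(S_\tau)$ contains at least $m$ null indices,
  then $S_\tau[N]\succeq x[R,m]$ by Lemma~\ref{lem:closure}.
  By Theorem~\ref{thm:ville} this has probability at most $G_m$.
  Summing over $m$ shows that the procedure has level $Q$.

  The capital process of Sect.~\ref{subsec:matrix} shows that $\alpha^*(x,R)\ge(m/r)G_m$ for each $m$.
  So it suffices to prove $\sum_mG_m\le6\beta$, where $\beta:=\max_mmG_m$.
  Put $l:=\lceil2\beta\rceil$.
  If $l>r$, the sum is at most $r<2\beta$.
  Otherwise $G_l\le1/2$, and so $G_{il+j}\le2^{-i}G_j$ by Proposition~\ref{prop:square}(a).
  Since $G_1\le\beta$,
  \[
    \sum_mG_m\le2(G_1+\dots+G_l)\le2(\beta+l-1)\le6\beta.
  \]

  Finally, if $a_1=a>1$, then $\sum_mG_m$ is at most the expected number of points
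  of an independent unit-rate Poisson process in $[0,L/(a-1)]$, which is $(1+T)/(a-1)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:inequality}}
\label{subsec:inequality}

By continuity we may assume that no entry of $x$ equals $1$
(decrease such entries slightly).
Let $a_1\le\dots\le a_w$ be the entries above $1$, so that $w\le m$,
and let $b_1\ge\dots\ge b_{K-w}$ be the entries below $1$.
Set $a_i:=\infty$ for $i>w$ and $b_i:=0$ for $i>K-w$.

Let $V_1,\dots,V_K$ be independent and uniform on $(0,1)$.
For each $B\subseteq\{1,\dots,K\}$ we define a walk of $K$ steps, each going up or down.
Suppose that before step $t$ the walk has made $u$ steps up and $d$ steps down.
Put
\[
  a:=a_{u+1},\qquad b:=b_{d+1},\qquad
  p:=\frac{1-b}{a-b},\qquad q:=1-b(1-p),
\]
with $p:=0$ if $a=\infty$.
Step $t$ goes up if $t\notin B$ and $V_t\le p$, or if $t\in B$ and $V_t\le q$;
otherwise it goes down.
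Let $\xi(B)$ be the total number of steps up.
Note that
\begin{equation}\label{eq:pq}
  q-p=(1-b)(1-p)\ge0,
  \qquad\text{and}\qquad
  q=ap\ \text{ if $a<\infty$}.
\end{equation}

\emph{The two extreme walks.}
For $B=\emptyset$ the walk records which traps are filled in the construction of Sect.~\ref{subsec:ville},
failure being the $(K-w+1)$th step down.
It never makes more than $w$ steps up.
Therefore
\[
  \P(\xi(\emptyset)\ge w)=\P(\xi(\emptyset)=w)=G(x).
\]
For $B=\{1,\dots,K\}$ we always have $\xi(B)\ge w$, since $q=1$ when $b=0$.

\emph{Change of measure.}
Fix a path with exactly $w$ steps up.
Let $z_t$ be the current value of $a$ if step $t$ goes up and of $b$ if it goes down.
Then $(z_1,\dots,z_K)$ is a permutation of $x$.
Since $q=ap$ at the steps up and $1-q=b(1-p)$ at the steps down,
the probability of this path for $B$ is its probability for $\emptyset$ times $\prod_{t\in B}z_t$.
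Let $B_i$ be a uniformly random $i$-element set, independent of the $V_t$.
Averaging over $B_i$ and summing over the paths, we get
\begin{equation}\label{eq:tilt}
  \P(\xi(B_i)=w)=G(x)U_i(x).
\end{equation}

\emph{Removing one element.}
For a fixed $t$, increasing $u$ (and so decreasing $d$) increases both $a$ and $b$.
Hence it decreases both $p$ and $q$.
Compare the walks for $B$ and $B\setminus\{t\}$, where $t\in B$.
They agree before step $t$.
If they agree at step $t$, they agree forever.
If not, then by \eqref{eq:pq} the first goes up and the second goes down.
After that, as long as the first is one step up ahead,
it can go up only when the second does;
and once they are level they stay together.
So $\xi(B\setminus\{t\})$ is either $\xi(B)$ or $\xi(B)-1$,
and the latter requires the walk for $B$ to go up at step $t$.

\emph{Counting.}
The last step is a count of pivotal elements, in the spirit of Russo's formula \cite{Russo:1981}.
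Put $\phi_i:=\P(\xi(B_i)\ge w)$,
and obtain $B_{i-1}$ from $B_i$ by deleting a uniformly random element.
The event $\xi(B_i)\ge w>\xi(B_{i-1})$ requires that $\xi(B_i)=w$
and that the deleted element be one of the $w$ steps up.
By \eqref{eq:tilt},
\begin{equation}\label{eq:flux}
  \phi_i-\phi_{i-1}\le\min\left(1,\frac mi\right)G(x)U_i(x),
  \qquad i=1,\dots,K.
\end{equation}
Summing over $i$ and using $\phi_0=G(x)$ and $\phi_K=1$ proves the proposition.

\subsection{Proof of Theorem~\ref{thm:minimax}}
\label{subsec:minimax}

Write $\rho:=\rho_{K,m}$.
At most $m$ entries of $x[R,m]$ exceed $1$,
so Proposition~\ref{prop:inequality} shows that $D_{F_m}$ has regret at most $\rho$.

For the lower bound we sum the benchmark over the leaves of a tree,
as in Shtarkov's argument \cite{Shtarkov:1987}.
Fix $a>1$.
At step $n$, Sceptic $n$ moves to $a$ with probability $1/a$ (he wins) and to $0$ otherwise.
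All indices are null, so all claims are false.
Let $\tau$ be the time of the $m$th win, or $K$ if there are fewer than $m$ wins.
The \emph{outcome} is the pair $(w,t)$, where $w$ is the number of wins and $t=\tau$.
The possible outcomes are $(w,K)$ for $0\le w<m$ and $(m,t)$ for $m\le t\le K$.
Outcome $(w,t)$ has probability $\nu_{w,t}\,a^{-w}(1-1/a)^{t-w}$,
where $\nu_{w,K}:=\binom Kw$ for $w<m$ and $\nu_{m,t}:=\binom{t-1}{m-1}$.
We have
\begin{equation}\label{eq:sum}
  \sum_{(w,t)}\frac{\nu_{w,t}}{\binom tw}=m+\sum_{t=m}^K\frac mt=\rho.
\end{equation}

Suppose a vector $x$ consists of $w$ entries $a_1,\dots,a_w>1$, of $t-w$ zeros, and of ones.
Let $L$ be a sum of $t-w+1$ independent standard exponentials.
The joint density of $E_1,\dots,E_w$ is at most $1$,
so the formula for the volume of a simplex gives
\begin{equation}\label{eq:volume}
  G(x)=\P\left(\sum_{i=1}^w(a_i-1)E_i\le L\right)
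  \le\frac{\E L^w}{w!\prod_i(a_i-1)}
  =\frac{\binom tw}{\prod_i(a_i-1)}.
\end{equation}
If $R$ indexes the $m$ largest capitals at time $\tau$, then $S_\tau[R,m]=S_\tau$.
So a valid procedure with regret $C$ satisfies
\begin{equation}\label{eq:lower}
  C\ge\E\frac1{G(S_\tau)}
  \ge\sum_{(w,t)}\nu_{w,t}\,a^{-w}\left(1-\frac1a\right)^{t-w}\frac{(a-1)^w}{\binom tw}.
\end{equation}
As $a\to\infty$, the right-hand side tends to $\rho$ by \eqref{eq:sum}.

For uniqueness, suppose $F=\sum_ic_iU_i$ is a convex mixture and $D_F$ has regret $\rho$.
At outcome $(w,t)$, $F(S_\tau)$ is a polynomial in $a$ of degree at most $w$,
and the coefficient of $a^w$ is
\[
  \ell_{w,t}:=\sum_{i=w}^{w+K-t}c_i\binom{K-t}{i-w}\bigg/\binom Ki.
\]
The regret bound and \eqref{eq:volume} give $\ell_{w,t}\ge1/(\rho\binom tw)$.
Since $F(S_n)$ is a martingale, $\E F(S_\tau)=1$,
and letting $a\to\infty$ gives $\sum\nu_{w,t}\ell_{w,t}=1$.
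By \eqref{eq:sum}, $\ell_{w,t}=1/(\rho\binom tw)$ for all outcomes.
The equations with $w<m$ determine $c_0,\dots,c_{m-1}$.
Those with $w=m$ and $t=K,K-1,\dots,m$ determine $c_m,\dots,c_K$ one after another.
Hence $F=F_m$.

\subsection{Proof of Theorem~\ref{thm:level}}

Put $Z:=\sum_{i=1}^K\min(1,m/i)U_i$.
For a false claim of order $m$,
Proposition~\ref{prop:inequality} and Lemma~\ref{lem:closure} give
$D^*(S_n;R,m)\le1+Z(S_n[N])$.
The process $Z(S_n[N])$ is a nonnegative martingale starting from $\rho-1$,
and asserting a false claim requires it to reach $(1-\alpha)/\alpha$.
Ville's inequality gives the upper bound.

For the lower bound, fix $a$ and run the process of Sect.~\ref{subsec:minimax}.
After an outcome $(w,t)$ with $w\ge1$, let one of the winners bet once more, moving from $a$ to
\[
  a':=1+\frac{\binom tw}{\alpha(a-1)^{w-1}}
\]
with probability $a/a'$ and to $0$ otherwise.
(For small $\alpha$ we have $a'>a$.)
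If he wins, Gaffke's statistic is at most $\alpha$ by \eqref{eq:volume},
and the false claim about the $m$ largest capitals is asserted.
Therefore
\[
  \liminf_{\alpha\to0}\frac{e_{K,m}(\alpha)}{\alpha}
  \ge\sum_{(w,t):\,w\ge1}\nu_{w,t}\,a^{-w}\left(1-\frac1a\right)^{t-w}
  \frac{a(a-1)^{w-1}}{\binom tw}.
\]
As $a\to\infty$, the right-hand side tends to $\rho-1$.

\subsection{Proof of Theorem~\ref{thm:open}}

Suppose $c<\infty$.
The substitution $t=1/(4\lambda)$ shows that \eqref{eq:open}
is a mixture of the $M_\lambda$ with total weight $1$
(the constant term corresponds to $M_0=1$).
Each $M_\lambda$ is symmetric and increasing, and $M_\lambda(S_n[N])$ is a test martingale.
So $D_F$ is valid, by the proof of Lemma~\ref{lem:closure}.

Since $T(x[R,m])=T(x)$, it suffices to prove
\begin{equation}\label{eq:goal}
  1\le8cm\,\psi(1+T)\,G(x)F(x),\qquad T:=T(x),
\end{equation}
for vectors $x$ with at most $m$ entries above $1$.
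This is clear if $G(x)>1/2$, because $F\ge1/2$ and $c\psi(1+T)\ge\ln4$.
So assume $G(x)\le1/2$.
Delete the entries equal to $1$, let $K$ be the number of the remaining ones,
and use the notation of Sect.~\ref{subsec:inequality}.

Let $B^\lambda$ contain each $t\in\{1,\dots,K\}$ independently with probability $\lambda$, and put
\[
  \Phi(\lambda):=\P(\xi(B^\lambda)\ge w)
  =\sum_{i=0}^K\binom Ki\lambda^i(1-\lambda)^{K-i}\phi_i.
\]
Then $\Phi(1)=1$.
We have $M_\lambda=\sum_i\binom Ki\lambda^i(1-\lambda)^{K-i}U_i$, so \eqref{eq:flux} gives
\begin{equation}\label{eq:derivative}
  \Phi'(\lambda)
  =\sum_{i=1}^Ki\binom Ki\lambda^{i-1}(1-\lambda)^{K-i}(\phi_i-\phi_{i-1})
  \le\frac m\lambda\,G(x)M_\lambda(x).
\end{equation}

Next let us check that
\begin{equation}\label{eq:small}
  \Phi(\lambda)\le G(x)+\lambda(1+T).
\end{equation}
Let $p^{(t)}$, $q^{(t)}$, and $b^{(t)}$ be the values of $p$, $q$, and $b$
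at step $t$ of the walk for $\emptyset$.
Let $\kappa$ be the time of its $(K-w+1)$th step down, or $K$ if there is no such step.
If $\xi(B^\lambda)\ge w>\xi(\emptyset)$, the two walks first disagree at some step $t\le\kappa$,
and then $t\in B^\lambda$ and $p^{(t)}<V_t\le q^{(t)}$.
The event $\{t\le\kappa\}$ and the numbers $p^{(t)},q^{(t)},b^{(t)}$
are determined by $V_1,\dots,V_{t-1}$.
By \eqref{eq:pq}, the probability of such a disagreement is at most
\[
  \lambda\,\E\sum_{t\le\kappa}(1-b^{(t)})(1-p^{(t)})
  =\lambda\,\E\sum_{\substack{t\le\kappa\\\text{step $t$ is down}}}(1-b^{(t)})
  \le\lambda\sum_{j=1}^{K-w+1}(1-b_j)
  =\lambda(T+1).
\]
This proves \eqref{eq:small}.

For $\lambda_0:=1/(4(1+T))$, \eqref{eq:small} gives $\Phi(\lambda_0)\le3/4$.
For $\lambda\ge\lambda_0$ we have $\psi(\max(1,1/(4\lambda)))\le\psi(1+T)$.
Integrating \eqref{eq:derivative} over $[\lambda_0,1]$, we obtain
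\[
  \frac14\le mG(x)\int_{\lambda_0}^1M_\lambda(x)\frac{\dd\lambda}{\lambda}
  \le2cm\,\psi(1+T)\,G(x)F(x),
\]
which is \eqref{eq:goal}.

Finally, suppose a valid procedure satisfies the last inequality of the theorem for some $m$ and $C$.
Run the process of Sect.~\ref{subsec:minimax} on the first $K\ge m$ indices.
At outcome $(m,t)$ the total loss is $t-m$.
Keeping only these outcomes and letting $a\to\infty$ as in \eqref{eq:lower}, we get
\[
  C\ge\sum_{t=m}^K\frac{m}{t\,\psi(1+t-m)}\ge\sum_{t=m}^K\frac{m}{t\,\psi(t)}.
\]
Since $K$ is arbitrary and $\psi$ is increasing, $c<\infty$.

\end{document}
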